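# Query Thresholds for the Dynamic Regret of Non-degenerate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2017) bounded the dynamic regret of non-degenerate functions by the minimum of the path-length and the squared path-length, using several queries to each function. For strongly convex functions, one query was later found to be enough. We show that multiple queries are indispensable for two other non-degenerate classes, and determine how many are needed.

First, we keep $L$-smoothness and $\beta$-semi-strong convexity, but relax convexity to $\ell$-weak convexity and the Polyak–Łojasiewicz inequality with constant $\nu$. Once $\ell/\beta$ exceeds a universal constant, there is a threshold at $\Theta\big(\frac{\sqrt{L\ell}}{\nu}\log\frac{\ell}{\beta}\big)$ queries per round. Above it, the guarantee of Zhang et al. survives. Below it, every randomized learner suffers linear regret for a number of rounds exponential in the dimension, even if all the functions have the same minimizer.

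Second, for self-concordant functions whose successive Hessians grow by a factor of at most $\mu$, we reduce the number of Newton steps per round from $\lceil\log_4(16\mu)\rceil$ to $\log_2\log_2\mu+O(1)$, and prove that this is optimal up to an additive constant.

**Keywords:** Dynamic regret, Lower bounds, Polyak–Łojasiewicz inequality, Self-concordance

## 1 Introduction

An online learner submits a point $x_t$ in round $t$, pays $f_t(x_t)$, and then obtains information about $f_t$. Its dynamic regret compares it with the minimizers $x_t^*$ of the individual functions:
$$R_T^*=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$
Two measures of how much these minimizers move are the path-length and the squared path-length,
$$\mathcal P_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad \mathcal S_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2 .$$

Zhang et al. (2017) let the learner query each function $K$ times. They obtained $R_T^*=O(\min(\mathcal P_T^*,\mathcal S_T^*))$, up to an initial term, for strongly convex, semi-strongly convex and self-concordant functions with interior minimizers. In each case $K$ is chosen so that one round halves the distance to the minimizer. They asked whether better optimization methods can reduce $K$.

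It is not clear that the distance must be halved within a round. For strongly convex functions, small gains accumulate across rounds, and $K=1$ gives the same bound with a larger constant (Zhao et al., 2018; Chang and Shahrampour, 2020). In particular, a lower bound for minimizing one function does not imply a lower bound on $K$.

We show that for other non-degenerate functions small gains do not accumulate, and the principle of Zhang et al. cannot be improved.

- For smooth, semi-strongly convex functions that satisfy the Polyak–Łojasiewicz (PL) inequality and may have negative curvature $\ell\ge C\beta$, the necessary and sufficient number of queries is of order $\frac{\sqrt{L\ell}}{\nu}\log\frac\ell\beta$. With fewer queries, the regret is linear for exponentially many rounds although $\mathcal P_T^*=\mathcal S_T^*=0$. For $\ell<\beta$, one query suffices.
- For PL functions with condition number $\kappa$ in dimension $d\ge\kappa\ln\kappa$, the best deterministic coefficient of $L\mathcal S_T^*$ falls from $\kappa^{\Theta(d)}$ to at most $2$ as $K$ crosses $\Theta(\kappa\log\kappa)$. The multiple gradient descent of Zhang et al. is thus optimal in its order of queries, including the logarithm.
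- Under their assumptions for self-concordant functions, the threshold is $\log_2\log_2\mu\pm O(1)$. We also find the largest drift that $K$ queries can tolerate, up to a universal factor.

All lower bounds hold even if a query returns derivatives of every order.

**Application to Statistical Learning.** Zhang et al. interpret $f_t$ as the loss on a mini-batch, so that a stationary source should have a small path-length. The functions in our first lower bound are independent and identically distributed, and all vanish at one common point. Hence stationarity, interpolation and a PL inequality for every batch do not suffice for learning with few steps per batch. This is compatible with the linear convergence of stochastic gradient descent under interpolation (Bassily et al., 2018), which assumes the PL inequality for the *average* loss.

## 2 Related Work

Path-length bounds go back to Zinkevich (2003), and Mokhtari et al. (2016) proved the $O(\mathcal P_T^*)$ bound for strongly convex and smooth functions. Zhang et al. (2017) introduced $\mathcal S_T^*$, online multiple gradient descent (OMGD), and online multiple Newton update (OMNU). Zhao and Zhang (2021) showed that OMGD also adapts to the function variation. Senapati and Vaze (2023) used acceleration to shorten its inner loop for strongly convex functions.

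Known lower bounds in this line limit the size of the regret or of the tracking error. Examples are the $\Omega(\mathcal S_T^*)$ bound of Zhang et al. (2017) and the bound of Madden et al. (2020). Both vanish when the minimizer is fixed, and neither shows that a second query is needed. For online PL functions, upper bounds are known in terms of the variation of the functions (Kim et al., 2022) and of the minimizers (Mulvaney-Kemp et al., 2023).

The closest lower bound is that of Yue et al. (2023): deterministic first-order methods need $\Omega(\kappa\log(1/\epsilon))$ queries to minimize one PL function. Masiha et al. (2026) treat other PL exponents. In the construction of Yue et al., the directions uncovered by the learner are coordinates of the minimizer, so its progress remains useful in later rounds. We need functions on which that progress reveals nothing about the minimizer.

Our construction borrows three devices:

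- randomly rotated chains with flat regions (Woodworth and Srebro, 2017; Carmon et al., 2020);
- geometrically decaying scales (Yue et al., 2023);
- stiff convex chains that slow down a non-convex one (Carmon et al., 2021; Zhou and Gu, 2019).

The new step is to detach the chain from the minimizer while keeping all four parameters tight. Our matching upper bound uses the standard accelerated proximal-point scheme for weakly convex functions (e.g., Carmon et al., 2018).

For second-order methods, $\log\log(1/\epsilon)$ lower bounds for a single function appear in Nemirovski and Yudin (1983) and Arjevani et al. (2019). We use the same phenomenon, that a query can at best square the error, and amplify the remaining error across rounds.

## 3 Online Learning with a Limited Number of Queries

A *$K$-query learner* submits $x_t$ and then makes at most $K$ adaptive queries to $f_t$ at arbitrary points. It receives no other information. In our lower bounds, the functions are $C^\infty$ and a query returns the value and all derivatives. Our algorithms use only gradients, and also Hessians in Section 3.2.

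### 3.1 Semi-strongly Convex and Smooth Functions

**Assumption 1.** Let $0<\nu\le\beta\le L$ and $0\le\ell\le L$. Each $f_t:\mathbb R^d\to\mathbb R$ has a unique minimizer $x_t^*$ and satisfies the following.

1. *Smoothness and weak convexity:* $\nabla f_t$ is $L$-Lipschitz, and $f_t+\frac\ell2\|\cdot\|^2$ is convex.
2. *Semi-strong convexity:* $f_t(x)-f_t(x_t^*)\ge\frac\beta2\|x-x_t^*\|^2$ for all $x$.
3. *PL inequality:* $\|\nabla f_t(x)\|^2\ge2\nu\,(f_t(x)-f_t(x_t^*))$ for all $x$.

We write $\kappa=L/\nu$. For convex functions, condition 2 implies condition 3 with $\nu=\beta/4$. In general, condition 3 implies condition 2 with $\beta=\nu$ (Karimi et al., 2016). Thus $\ell=0$ gives the unconstrained semi-strongly convex setting of Zhang et al. with unique minimizers. At the other end, $\ell=L$ and $\beta=\nu$ give all smooth PL functions with a unique minimizer.

We first record what is achievable.

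> **Algorithm 1: Online Multiple Proximal Update**
>
> Set $I=\lceil\frac{6\ell}\nu\ln\frac{16\ell}\beta\rceil$ and $J=\lceil5\sqrt{L/\ell}\,\rceil$. In round $t$:
>
> 1. Submit $x_t$ and set $z^0=x_t$.
> 2. For $i=1,\dots,I$, obtain $z^i$ by $J$ steps of accelerated gradient descent on $f_t+\ell\|\cdot-z^{i-1}\|^2$, started at $z^{i-1}$.
> 3. Set $x_{t+1}=z^I$.

**Theorem 1.** *Under Assumption 1, let $x_1=0$, and let $G$ bound $\|\nabla f_t\|$ on the segment $[x_t,x_t^*]$ for every $t$. Then*
$$R_T^*\le\min\left\{\frac{G\,(\mathcal P_T^*+\|x_1^*\|)}{1-\gamma},\ \frac{L\,(\mathcal S_T^*+\|x_1^*\|^2)}{2(1-\gamma)^2}\right\}$$
*in each of the following cases.*

*(a) We have $\ell<\beta$, the learner takes one gradient step of size $\frac{\beta-\ell}{2L^2}$ per round, and $\gamma^2=1-\frac{(\beta-\ell)^2}{4L^2}$.*

*(b) We have $\ell\ge\beta$, the learner is Algorithm 1, and $\gamma=\frac12$. It uses at most $42\frac{\sqrt{L\ell}}\nu\ln\frac{16\ell}\beta$ queries per round.*

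*(c) The learner is OMGD, taking $K\ge\kappa\ln\frac{4L}\beta$ gradient steps of size $1/L$ per round, and $\gamma=\frac12$.*

Our main result shows that a small constant fraction of the budget in (b) is useless.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Suppose $0<\nu\le\beta$, $C\beta\le\ell\le L$, $D>0$, and*
$$K\le c\,\frac{\sqrt{L\ell}}{\nu}\ln\frac\ell\beta .$$
*All the functions below satisfy Assumption 1, have minimum value $0$, and share one minimizer $x^*$ with $\|x^*\|=D$. In particular, $\mathcal P_T^*=\mathcal S_T^*=0$.*

*(a) Let $d\ge\kappa^3$ and $T\le\exp(d/\kappa^3)$. For every randomized $K$-query learner, there is a distribution over functions such that, when $f_1,\dots,f_T$ are drawn independently from it, with probability at least $0.9$,*
$$R_T^*\ge c\,\ell D^2\,T\qquad\text{and}\qquad\min_{t\le T}\|x_t-x^*\|>D/2 .$$

*(b) Let $d\ge\kappa\ln\kappa$. For every deterministic $K$-query learner, there is a finite sequence of functions on which*
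$$R_T^*\ge(\ell/\beta)^{d/30}\,LD^2 .$$

By averaging, (a) also holds for some fixed sequence. Below the threshold, therefore, no bound in terms of $\mathcal P_T^*$, $\mathcal S_T^*$, $D$ and the curvature parameters can be independent of both $T$ and $d$.

Little non-convexity is needed for this. With $\nu=\beta$ and $\ell=C\beta$, the negative curvature is an $O(1/\kappa)$ fraction of $L$, yet $\Theta(\sqrt\kappa)$ queries are required. Letting $\nu\to0$ shows that without convexity, smoothness and semi-strong convexity alone give no such bound for any fixed $K$.

The dimension in Theorem 2 cannot be removed, and the exponent in (b) has the right order for the PL class.

**Theorem 3.** *Under Assumption 1 with $\kappa\ge2$, a deterministic learner that queries only $\nabla f_t(x_t)$ achieves $R_T^*\le\kappa^{21d}L\,(\mathcal S_T^*+\|x_1^*\|^2)$.*

Combining Theorems 1(c), 2(b) and 3 gives the following.

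**Corollary 4.** *Let $\ell=L$, $\beta=\nu$, $\kappa\ge C$ and $d\ge\kappa\ln\kappa$. Let $\Lambda_K$ be the infimum of all $\Lambda$ such that some deterministic $K$-query learner guarantees $R_T^*\le\Lambda L(\mathcal S_T^*+\|x_1^*\|^2)$ for every $T$ under Assumption 1. Then*
$$\kappa^{d/30}\le\Lambda_K\le\kappa^{21d}\quad\text{if }1\le K\le c\,\kappa\ln\kappa,\qquad\qquad\Lambda_K\le2\quad\text{if }K\ge\kappa\ln(4\kappa).$$

### 3.2 Self-concordant Functions

We now return to convex functions. A convex $C^3$ function on an open convex set is *self-concordant* if it tends to infinity at the boundary and satisfies $|D^3f(x)[h,h,h]|\le2(h^\top\nabla^2f(x)h)^{3/2}$.

**Assumption 2.** Each $f_t$ is self-concordant, has a positive definite Hessian, and attains its minimum at $x_t^*$. Write $\|h\|_t^2=h^\top\nabla^2f_t(x_t^*)h$. For some $\mu\ge1$ and $\delta\in(0,1]$, and all $t\ge2$,
$$\nabla^2f_t(x_t^*)\preceq\mu\,\nabla^2f_{t-1}(x_{t-1}^*),\qquad\|x_t^*-x_{t-1}^*\|_t\le\delta .$$

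In this subsection, $\mathcal P_T^*$ and $\mathcal S_T^*$ are measured in the norms $\|\cdot\|_t$. OMNU obtains $x_{t+1}$ from $x_t$ by $K$ damped Newton steps on $f_t$. Zhang et al. prove the bound below for $\delta=1/12$ and $K=\lceil\log_4(16\mu)\rceil$. Keeping the quadratic convergence in their argument reduces $K$ exponentially.

**Theorem 5.** *Suppose Assumption 2 holds with $\delta\le1/12$ and $\sqrt\mu\,(6\delta)^{2^K-1}\le1/4$. As in Zhang et al., suppose the first round is solved to accuracy $\mu\|x_2-x_1^*\|_1^2\le\delta^2$. Then OMNU with $K$ steps in each later round satisfies*
$$R_T^*\le\min\{\mathcal P_T^*/3,\ 4\mathcal S_T^*\}+f_1(x_1)-f_1(x_1^*)+1/36 .$$

The condition on $K$ is necessary, up to the constant multiplying $\delta$.

**Theorem 6.** *There is a universal constant $C'$ with the following property. Suppose $\sqrt\mu\,(\delta/C')^{2^K-1}\ge1$, and let $T=\lceil\log_2(160/\delta)\rceil+2$. For every randomized $K$-query learner and every $\Lambda>0$, there are functions $f_1,\dots,f_T:\mathbb R\to\mathbb R$ satisfying Assumption 2 such that*
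$$f_1(x)=x^2/2,\qquad\mathcal P_T^*\le\delta,\qquad\mathcal S_T^*\le\delta^2,\qquad\Pr[R_T^*\ge\Lambda]\ge3/4 .$$

Here the first function is known exactly and the minimizer moves only once, yet no finite regret bound is possible.

**Corollary 7.** *With $K$ queries per round, the bound of Theorem 5 is attainable if $\delta\le\frac1{24}\mu^{-1/(2^{K+1}-2)}$, and no finite bound is attainable if $\delta\ge C'\mu^{-1/(2^{K+1}-2)}$. For $\delta=1/12$ and $\mu\ge2$, it suffices to take $K=\lceil\log_2(1+\log_4(16\mu))\rceil$, and $K\ge\log_2\log_2\mu-O(1)$ is necessary.*

## 4 Analysis

In the proofs, $C$ denotes a universal constant that may change from line to line. We use the following consequence of the triangle inequality in $\ell_p$.

**Lemma 8.** *If nonnegative numbers satisfy $r_t\le\gamma r_{t-1}+\delta_t$ for $2\le t\le T$, with $0\le\gamma<1$, then for $p\in\{1,2\}$,*
$$\sum_{t=1}^Tr_t^p\le(1-\gamma)^{-p}\Big(r_1^p+\sum_{t=2}^T\delta_t^p\Big).$$

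### 4.1 Proof of Theorem 1

Let $r_t=\|x_t-x_t^*\|$. The regret in round $t$ is at most $\min\{Gr_t,Lr_t^2/2\}$. By Lemma 8, it suffices to prove $\|x_{t+1}-x_t^*\|\le\gamma r_t$. We drop the index $t$ from $f_t$, $x_t^*$ and $r_t$, and assume $f(x^*)=0$.

**(a)** Weak convexity and semi-strong convexity give $\langle\nabla f(x_t),x_t-x^*\rangle\ge\frac{\beta-\ell}2r^2$. Also $\|\nabla f(x_t)\|\le Lr$. A step of size $\eta$ therefore leaves a squared distance of at most $(1-\eta(\beta-\ell)+\eta^2L^2)r^2=\gamma^2r^2$.

**(b)** The function $f+\ell\|\cdot-z\|^2$ is $\ell$-strongly convex and $3L$-smooth. Let $\hat z$ be its minimizer and $e(z)$ its minimum. After $J$ gradients, accelerated gradient descent returns a point $z^+$ with error at most $6L\|z-\hat z\|^2/J^2$ (Beck and Teboulle, 2009, Theorem 4.4). Strong convexity gives $\|z^+-\hat z\|^2\le\frac12\|z-\hat z\|^2$, so
$$e(z^+)\le f(\hat z)+\ell\|\hat z-z^+\|^2\le e(z)-\tfrac\ell2\|z-\hat z\|^2 .$$
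Since $\nabla f(\hat z)=2\ell(z-\hat z)$, the PL inequality gives
$$e(z)\le\Big(\frac{2\ell^2}\nu+\ell\Big)\|z-\hat z\|^2\le\frac{3\ell^2}\nu\|z-\hat z\|^2.$$
Hence $e(z^+)\le(1-\frac\nu{6\ell})e(z)$. Moreover,
$$\tfrac\beta4\|z-x^*\|^2\le\tfrac\beta2\|\hat z-x^*\|^2+\ell\|\hat z-z\|^2\le e(z)\le\ell\|z-x^*\|^2 .$$
Thus $\|z^I-x^*\|^2\le\frac{4\ell}\beta\exp(-\frac{I\nu}{6\ell})r^2\le r^2/4$. The number of queries is $IJ$.

**(c)** Each step multiplies $f$ by at most $1-1/\kappa$ (Karimi et al., 2016, Theorem 1). Hence $\|x_{t+1}-x^*\|^2\le\frac L\beta e^{-K/\kappa}r^2\le r^2/4$. ∎

### 4.2 Proof of Theorem 2

We write $x=(p,z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. The common minimizer is $(0,u)$. To learn about $u$, the learner must either guess it or reach the end of a long chain of hidden directions in $\mathbb R^{d_1}$. The minimizer does not depend on these directions, so we can redraw them in every round.

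For positive integers $k,m,n$, define
$$b=2k,\qquad N=n+m,\qquad w_i=\frac{e^{-i/m}}m,\qquad W=\sum_{i=n+1}^Nw_i,\qquad\tau=\frac{\sqrt{w_N}}{16\,b^{3/2}} .$$
These weights satisfy
$$\frac1e\le\sum_{i=1}^Nw_i\le1,\qquad\sum_{i=j}^Nw_i\le2m\,w_j,\qquad W\ge mw_N=e^{-1-n/m}.\tag{1}$$
A *frame* is an orthonormal family $V=(v_{i,j})_{i\in[N],j\in[b]}$ in $\mathbb R^{d_1}$. Pairs of indices are ordered lexicographically.

**Lemma 9.** *There are universal constants $C_0\ge8$ and $R_0\ge4$ with the following property. Fix $k,m,n$ and $D\ge1$, and let $\sigma=\sqrt W/D$. For every frame $V$ and every $u\in\mathbb R^{d_2}$ with $\|u\|=D$, there is a $C^\infty$ function $f=f_{V,u}$ that vanishes at $x^*=(0,u)$ and satisfies*
$$-C_0I\preceq\nabla^2f\preceq C_0k^2I,\qquad f(x)\ge\frac{\sigma^2}{16}\|x-x^*\|^2,\qquad2f\le C_0\max\{m,\sigma^{-2}\}\|\nabla f\|^2.\tag{2}$$
*For $(i,j)\in[n]\times[k]$, call $(p,z)$ $(i,j)$-blind if $\|z-u\|>2R_0$ and*
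$$\|p\|>C_0k\qquad\text{or}\qquad|\langle v_{i',j'},p\rangle|<\tau\ \text{ for all }(i',j')\ge(i,j).\tag{3}$$
*At an $(i,j)$-blind point $x$, the answer to a query equals $\mathcal O_{i,j}(x)$, where $\mathcal O_{i,j}$ is a map defined on the whole space that depends on $(V,u)$ only through the vectors $v_{i',j'}$ with $(i',j')\le(i,j)$. At a $(1,1)$-blind point, $f\ge1/50$.*

**Parameters.** Let $\rho=\ell/\beta$. We may take $\rho$ larger than any fixed constant, and we have $\rho\le\ell/\nu\le\kappa$. Choose
$$k=\big\lfloor\sqrt{L/\ell}\big\rfloor,\qquad m=\Big\lfloor\frac\ell{C_0^2\nu}\Big\rfloor,\qquad n=\Big\lfloor\frac m2\ln\rho\Big\rfloor,\qquad d_1=\lceil d/2\rceil,\qquad d_2=\lfloor d/2\rfloor .$$
Then $nk\ge\frac{\sqrt{L\ell}}{16C_0^2\nu}\ln\rho$. We may therefore assume $K=nk$, and label the queries of a round by $[n]\times[k]$ in order. Since $km\le\kappa/64$, in both parts of the theorem we have
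$$K+1\le Nb\le\frac{\kappa\ln\kappa}{32}\le\frac d{32}.$$

Suppose $1\le D\le D_{\max}:=\rho^{1/4}/(2C_0)$. By (1), $W\ge1/(e\sqrt\rho)$, so $\sigma^2\ge C_0^2/\rho$ and $\max\{m,\sigma^{-2}\}\le\ell/(C_0^2\nu)$. By (2), the functions
$$f_t=\frac\ell{C_0}f_{V_t,u}$$
satisfy Assumption 1. The rescaling $f\mapsto\lambda^2f(\cdot/\lambda)$ preserves that assumption, so it suffices to prove each part for one value of $D$.

**The ideal run.** Run the learner while answering query $(i,j)$ of round $t$ by $\frac\ell{C_0}\mathcal O_{i,j}$, computed from $V_t$. This run does not depend on $u$. Call it *good* if, in every round, the submitted point is $(1,1)$-blind and query $(i,j)$ is $(i,j)$-blind. By induction over the queries, a good ideal run coincides with the real run. In that case every round costs at least $\ell/(50C_0)$, and $\|x_t-x^*\|>2R_0$ for all $t$.

Draw $u=(u',\sqrt{D^2-\|u'\|^2})$, where $u'$ is uniform in the ball of radius $D$ in $\mathbb R^{d_2-1}$. For $D\ge2R_0$ and any fixed $z$, comparing volumes gives
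$$\Pr[\|z-u\|\le2R_0]\le(2R_0/D)^{d_2-1}\le(2R_0/D)^{d/3}.\tag{4}$$

**Part (a).** Take $D=4R_0$. Draw $V_1,\dots,V_T$ uniformly, independently of each other and of $u$.

In the ideal run, query $(i,j)$ of round $t$ is determined by the learner's random seed, the earlier frames, and the vectors of $V_t$ preceding $(i,j)$. Given these, each remaining vector $v$ of $V_t$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. The same holds for the submitted point, with $(i,j)=(1,1)$.

A coordinate of a uniform unit vector in $\mathbb R^{d'}$ is at least $\epsilon$ in absolute value with probability at most $2e^{-d'\epsilon^2/2}$ (Ball, 1997, Lemma 2.2). So if $\|p\|\le C_0k$,
$$\Pr[|\langle v,p\rangle|\ge\tau]\le2\exp\Big(-\frac{d\tau^2}{8C_0^2k^2}\Big)\le2\exp(-c_1d/\kappa^{5/2})$$
for a universal $c_1\in(0,1/5)$. The last step uses $w_N\ge1/(em\sqrt\rho)$ and
$$k^5m\sqrt\rho\le(L/\ell)^{5/2}(\ell/\nu)^{3/2}\le\kappa^{5/2}.$$
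By (4) and a union bound, the run fails to be good with probability at most
$$T(K+1)\Big(2^{-d/3}+2Nb\,e^{-c_1d/\kappa^{5/2}}\Big)\le3\kappa^4\exp\Big(\frac d{\kappa^3}\big(1-c_1\sqrt\kappa\big)\Big).$$
This is at most $0.1$ for large $\kappa$, because $d\ge\kappa^3$. Fix a value of $u$ for which the conditional failure probability is at most $0.1$. Given $u$, the functions are independent and identically distributed. Since $D$ is a universal constant and $2R_0=D/2$, part (a) follows.

**Part (b).** Take $D=D_{\max}$, so that $2R_0/D\le\rho^{-1/5}$, and let $T=\lceil\rho^{d/20}\rceil$.

We build each $V_t$ during the ideal run. When query $(i,j)$ arrives, choose the missing vectors with index at most $(i,j)$. Take each orthogonal to the previous vectors of $V_t$ and to the $p$-parts of all points seen so far in this round, including $x_t$ and the current query. Complete the frame in the same way after the last query. This is possible because $Nb+K+1\le d_1$, and it ensures (3) for every point.

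By (4), some point of the run has $\|z-u\|\le2R_0$ with probability at most $Td\rho^{-d/15}<1$. Hence some $u$ makes the run good. For this $u$,
$$\frac{R_T^*}{LD^2}\ge\frac{T\ell}{50C_0LD^2}\ge\frac{\rho^{d/20}}{2\kappa^{3/2}}\ge\rho^{d/30},$$
where the last step uses $\kappa\le d$ and that $\rho$ is large. ∎

### 4.3 Proof of Lemma 9

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$. Define
$$\chi(s)=1-\psi(|s|/4),\qquad\Psi(s)=\int_{-\infty}^s\psi,\qquad\phi(s)=\int_{-\infty}^s\chi,\qquad U(s)=\frac{s^2}2-\phi(s).$$
Thus $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $0\le\phi\le4$. Checking the cases $s<-1$, $|s|\le1$ and $s>1$, and then integrating, gives
$$(s-1)U'(s)\ge\tfrac12(s-1)^2,\qquad U(s)-U(1)\ge\tfrac14(s-1)^2.\tag{5}$$

One link of the chain consists of a convex function $Q$ and a gate $\Gamma$. For $g\in\mathbb R$ and $\xi\in\mathbb R^b$, put $y_0=g$ and $y_j=\sqrt b\,\xi_j$, and define
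$$\omega(s)=\frac{\Psi(2bs)}b,\qquad Q(g,\xi)=\sum_{j=1}^b\omega(y_{j-1}-y_j)-2g,\qquad\Gamma(\xi)=\psi\Big(\frac1k\sum_{j=k+1}^{2k}\psi(y_j)\Big).$$
Let $\xi^*$ minimize the $1$-strongly convex function $\frac12\|\xi\|^2+Q(1,\xi)$.

**Lemma 10.** *For all $g\in[0,1]$ and $\xi\in\mathbb R^b$:*

*(a) $0\preceq\nabla^2Q\preceq Cb^2I$, $\ \partial_gQ\in[-2,0]$, and $\|\nabla_\xi Q\|\le2b$. Also $Q(g,\xi)\ge-2$, $\ Q(g,0)\le0$, and $\langle\nabla_\xi Q(g,\xi),\xi\rangle\ge-2$.*

*(b) All coordinates of $\sqrt b\,\xi^*$ lie in $[\frac34,1]$, and $|\langle\nabla_\xi Q(g,\xi),\xi^*\rangle|\le2$.*

*(c) $\|\nabla\Gamma\|,\|\nabla^2\Gamma\|\le C$, $\ \Gamma(\xi^*)=1$, and $\langle\nabla\Gamma(\xi),\xi-\xi^*\rangle\le0$. If $\Gamma(\xi)<1$, then $\|\xi-\xi^*\|\ge1/8$.*

**Step 1: the chain.** Let $B_i$ be the matrix with columns $v_{i,1},\dots,v_{i,b}$. Set
$$\xi_i=\frac{B_i^\top p}{\sqrt{w_i}},\qquad g_0=1,\qquad g_i=\Gamma(\xi_i),\qquad a=\sum_{i=1}^N\sqrt{w_i}\,B_i\xi^* .$$
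Also set $\bar u=\sigma u$ and $s=\langle\bar u,z\rangle/W$. Then $\|a\|\le1$ and $\|\bar u\|^2=W\le1$. Define
$$E(p,z)=\sum_{i=1}^Nw_iQ(g_{i-1},\xi_i)-\phi(s)A(p),\qquad A(p)=\sum_{i=n+1}^Nw_ig_i\in[0,W].$$
The gradient $\nabla_pE$ lies in the span of $V$, and
$$B_i^\top\nabla_pE=\sqrt{w_i}\,\big(\nabla_\xi Q(g_{i-1},\xi_i)-\theta_i\nabla\Gamma(\xi_i)\big),\qquad\nabla_zE=-\chi(s)\frac AW\bar u,\tag{6}$$
where
$$\theta_i=-\mathbf 1_{i<N}\,e^{-1/m}\partial_gQ(g_i,\xi_{i+1})+\mathbf 1_{i>n}\,\phi(s)\in[0,6].$$
We have $E(0,z)=w_1Q(1,0)\le0$, and $\sum_iw_i\|\xi_i\|\le\|p\|$ by Cauchy–Schwarz. Together with (1), (6) and Lemma 10, these give
$$-6\le E\le Cb\|p\|,\qquad\|\nabla E\|\le Cb,\qquad\langle\nabla_pE,p\rangle\ge-2-C\|p\|,\qquad|\langle\nabla_pE,a\rangle|\le C.\tag{7}$$

We also claim that
$$-CI\preceq\nabla^2E\preceq Cb^2I.\tag{8}$$
Take a direction $h\in\mathbb R^{d_1}$, and let $h_i=B_i^\top h$ and $h_0=0$. The second derivative of $w_iQ(g_{i-1},\xi_i)$ along $h$ has two parts, which we bound using that the weights decrease. The part involving $\nabla^2Q$ lies between $0$ and $Cb^2(\|h_{i-1}\|^2+\|h_i\|^2)$. The part involving $\partial_gQ\,\nabla^2\Gamma$ is at most $C\|h_{i-1}\|^2$ in absolute value. Summing over $i$ handles the first term of $E$.

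For the second term, the value, gradient and Hessian of $A$ are bounded by $W$, $C\sqrt W$ and $C$. Those of $\phi(s)$, as a function of $z$, are bounded by $4$, $1/\sqrt W$ and $C/W$. The Hessian of the product is therefore bounded by $C$, which proves (8).

**Step 2: hiding the chain from distant queries.** Choose a universal $R_0\ge\max\{4,2\sup|\chi'|\}$ such that $2+Cr\le r^2/2$ for all $r\ge R_0$, with $C$ as in (7). Define
$$H(p,z)=\frac{\|p\|^2+\|z\|^2}2+E+\Psi(Y)-H_0,\qquad Y=\frac{\|p\|^2}2-R_0^2-E,$$
where
$$H_0=\big(\tfrac12\|\xi^*\|^2+Q(1,\xi^*)\big)\sum_{i=1}^Nw_i+WU(1).$$
The constant $H_0$ does not depend on $(V,u)$.

By (7), $Y\le-2$ when $\|p\|\le R_0$, and there $\Psi(Y)=0$. Also by (7), there is a universal $C_1$ such that $Y\ge1$ when $\|p\|\ge C_1k$. In that region $E$ cancels, and $H$ equals $\|p\|^2+\frac12\|z\|^2$ plus a constant independent of $(V,u)$.

With $\alpha=\psi(Y)\in[0,1]$, we have
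$$\nabla_pH=(1+\alpha)p+(1-\alpha)\nabla_pE,\qquad\nabla_zH=z+(1-\alpha)\nabla_zE,\tag{9}$$
$$\nabla^2H=I+\alpha\,\mathrm{diag}(I,0)+(1-\alpha)\nabla^2E+\psi'(Y)\,\nabla Y\,\nabla Y^\top .$$
The last term is positive semidefinite. It vanishes unless $\|p\|\le C_1k$, in which case $\|\nabla Y\|\le Cb$. Hence
$$-CI\preceq\nabla^2H\preceq Cb^2I.\tag{10}$$

Let $p_\perp$ be the component of $p$ orthogonal to $V$, and let $z_\perp=z-s\bar u$. Since $\Psi,\phi\ge0$ and $Q$ is nonincreasing in $g$,
$$H\ge\tfrac12\|p_\perp\|^2+\sum_iw_i\big(\tfrac12\|\xi_i\|^2+Q(1,\xi_i)\big)+\tfrac12\|z_\perp\|^2+WU(s)-H_0 ,$$
with equality at $(a,\bar u)$. Strong convexity and (5) now give
$$H(a,\bar u)=0,\qquad H(p,z)\ge\tfrac14\big(\|p-a\|^2+\|z-\bar u\|^2\big).\tag{11}$$

**Step 3: the PL inequality.** We show that
$$\|p-a\|^2+\|z-\bar u\|^2\le C\big(m\|\nabla_pH\|^2+\|\nabla_zH\|^2\big).\tag{12}$$

Suppose first that $\|p\|\ge R_0$. By (7), (9) and the choice of $R_0$, we have $\langle\nabla_pH,p\rangle\ge\|p\|^2/2$. Thus $\|\nabla_pH\|\ge\|p\|/2\ge2$. Since $\|p-a\|\le\|p\|+1$ and $\|z-\bar u\|\le\|\nabla_zH\|+1$, (12) follows.

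Now suppose $\|p\|<R_0$, so that $\alpha=0$. Put
$$\zeta_i=\xi_i+\nabla_\xi Q(g_{i-1},\xi_i)-\theta_i\nabla\Gamma(\xi_i).$$
Then $\|\nabla_pH\|^2=\|p_\perp\|^2+\sum_iw_i\|\zeta_i\|^2$. For every $i$, Lemma 10 gives $\langle\zeta_i,\xi_i\rangle\ge\|\xi_i\|^2-2-C\|\xi_i\|$, and hence
$$\|\xi_i-\xi^*\|\le\|\zeta_i\|+C.\tag{13}$$
If $g_{i-1}=1$, then strong convexity and Lemma 10(c) give $\langle\zeta_i,\xi_i-\xi^*\rangle\ge\|\xi_i-\xi^*\|^2$, and hence
$$\|\xi_i-\xi^*\|\le\|\zeta_i\|.\tag{14}$$

Let $j$ be the first index with $g_j<1$, or $j=N+1$ if there is none, and let $W_j=\sum_{i=j}^Nw_i$. If $j\le N$, then (14) and Lemma 10(c) give $\|\zeta_j\|\ge1/8$. So by (1), in either case,
$$W_j\le128\,m\|\nabla_pH\|^2.\tag{15}$$
Using (14) for $i<j$ and (13) for $i\ge j$, we obtain
$$\|p-a\|^2\le2\|\nabla_pH\|^2+CW_j.$$

Next, write
$$\nabla_zH=\big(z_\perp+U'(s)\bar u\big)+\chi(s)(1-A/W)\,\bar u .$$
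By (5), the first summand has norm at least $\|z-\bar u\|/2$. The second has norm at most $(W-A)/\sqrt W\le\sqrt{W-A}\le\sqrt{W_j}$. Thus $\|z-\bar u\|\le2\|\nabla_zH\|+2\sqrt{W_j}$. With (15), this proves (12).

Let $\bar x=(a,\bar u)$. The lower bound in (10) gives $H(x)\le\langle\nabla H(x),x-\bar x\rangle+C\|x-\bar x\|^2$. Combining this with (12),
$$H\le C\big(m\|\nabla_pH\|^2+\|\nabla_zH\|^2\big).\tag{16}$$

**Step 4: detaching the minimizer from the chain.** Let $F(p,z)=H(p,\sigma z)$. Since $\sigma\le1$, the function $F$ satisfies (10). By (11) and (16),
$$F\ge\tfrac14\big(\|p-a\|^2+\sigma^2\|z-u\|^2\big),\qquad F\le C\max\{m,\sigma^{-2}\}\|\nabla F\|^2.\tag{17}$$
Its minimizer $(a,u)$ still depends on $V$. We remove this dependence by a change of variables near $x^*=(0,u)$:
$$f=F\circ\Phi,\qquad\Phi(x)=x+\bar\chi(x)\,(a,0),\qquad\bar\chi(x)=\chi\big(\|x-x^*\|/R_0\big).$$
We have $\Phi(x^*)=(a,u)$, and the Jacobian satisfies $\|\Phi'-I\|\le1/2$. Therefore
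$$\|\Phi(x)-\Phi(x^*)\|\ge\tfrac12\|x-x^*\|,\qquad\|\nabla f(x)\|\ge\tfrac12\|\nabla F(\Phi(x))\|.$$
So (17) yields the last two claims in (2). For the first claim,
$$\nabla^2f=\Phi'^\top\nabla^2F(\Phi)\,\Phi'+\langle\nabla_pF(\Phi),a\rangle\,\nabla^2\bar\chi .$$
The second term vanishes unless $\|x-x^*\|\le2R_0$. In that case the $p$-part of $\Phi(x)$ has norm at most $2R_0+1$, and (7) and (9) give $|\langle\nabla_pF(\Phi),a\rangle|\le C$. This proves (2) for a sufficiently large $C_0\ge\max\{8,C_1\}$.

**Step 5: blind points.** Let $x=(p,z)$ be $(i,j)$-blind. Then $\Phi$ is the identity near $x$. If $\|p\|>C_0k$, then near $x$ the function $f$ is a quadratic that does not depend on $(V,u)$.

Otherwise, throughout a neighborhood of $x$, the coordinates $y_{i',j'}=\sqrt b\,(\xi_{i'})_{j'}$ with $(i',j')\ge(i,j)$ are smaller than $1/(16b)$ in absolute value. A gate reads only coordinates $k+1,\dots,2k$, and $j\le k$. Hence $g_{i'}=0$ for all $i'\ge i$. Since $i\le n$, it follows that $A=0$. As $\omega$ vanishes on $(-\infty,\frac1{8b}]$, near $x$ we have
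$$E=\sum_{i'<i}w_{i'}Q(g_{i'-1},\xi_{i'})+w_i\Big(\sum_{j'=1}^j\omega(y_{i,j'-1}-y_{i,j'})-2g_{i-1}\Big),\tag{18}$$
where $y_{i,0}=g_{i-1}$. The right side involves neither $u$ nor any vector after $v_{i,j}$.

Accordingly, let $\mathcal O_{i,j}(x)$ return the value and derivatives of the fixed quadratic if $\|p\|>C_0k$. Otherwise, let it return those of $H(p,\sigma z)$ with $E$ replaced by the right side of (18).

Finally, let $x$ be $(1,1)$-blind. By (17), $f(x)\ge\|p-a\|^2/4$. If $\|p\|>C_0k$, this exceeds $1/4$. Otherwise, Lemma 10(b) gives $\|\xi_i-\xi^*\|\ge1/2$ for all $i$, so $f(x)\ge1/(16e)>1/50$. ∎

### 4.4 Proof of Lemma 10

The function $\omega$ is convex and nonnegative, with $0\le\omega'\le2$ and $\omega''\le Cb$. It vanishes for $s\le\frac1{8b}$, and $\omega'(s)=2$ for $s\ge\frac1{4b}$. Write $\omega_j'=\omega'(y_{j-1}-y_j)$ and $\omega_{b+1}'=0$. Then
$$\partial_gQ=\omega_1'-2,\qquad\partial_{\xi_j}Q=\sqrt b\,(\omega_{j+1}'-\omega_j').$$

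**(a)** These facts give the bounds on the derivatives. They also give $Q\ge-2g\ge-2$ and $Q(g,0)=\omega(g)-2g\le0$. By convexity, $\langle\nabla_\xi Q,\xi\rangle\ge Q(g,\xi)-Q(g,0)\ge-2$.

**(b)** Let $y^*=\sqrt b\,\xi^*$ and $y_0^*=1$. Clipping all coordinates to $[0,1]$ increases neither $\|y\|$ nor the positive part of any difference $y_{j-1}-y_j$. By uniqueness of the minimizer, $y^*\in[0,1]^b$.

Stationarity gives $\omega_j'=\frac1b\sum_{j'\ge j}y_{j'}^*\le1$ at $y^*$. Hence $y_{j-1}^*-y_j^*<\frac1{4b}$, and so $y_j^*\ge3/4$ for all $j$. It follows that every $\omega_j'$ is positive at $y^*$, so the sequence $y_j^*$ is decreasing. At an arbitrary point, summation by parts now gives
$$\langle\nabla_\xi Q(g,\xi),\xi^*\rangle=-\omega_1'y_1^*+\sum_{j=2}^b\omega_j'\,(y_{j-1}^*-y_j^*)\in[-2,\tfrac12].$$

**(c)** Since $b=2k$, the average inside $\Gamma$ has gradient and Hessian of norm at most $C$ with respect to $\xi$. The same then holds for $\Gamma$. By (b), $\Gamma(\xi^*)=1$.

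Each $\partial_{\xi_j}\Gamma$ is nonnegative, and it vanishes unless $y_j<1/2<y_j^*$. Hence $\langle\nabla\Gamma(\xi),\xi-\xi^*\rangle\le0$.

If $\Gamma(\xi)<1$, the average is below $1/2$, so at least $k/2$ coordinates have $y_j<1/2$. Therefore $\|\xi-\xi^*\|^2\ge\frac k2\cdot\frac1{16b}=\frac1{64}$. ∎

### 4.5 Proof of Theorem 3

Assumption 1 implies
$$\nu\|x-x_t^*\|\le\|\nabla f_t(x)\|\le L\|x-x_t^*\|.$$
Let $M=\lfloor(1+4\kappa^2)^d\rfloor$. The learner works in epochs of $M+1$ rounds and keeps an anchor $\bar x$, initially $0$.

In the first round $t_0$ of an epoch, it plays $\bar x$ and sets $\varrho=\|\nabla f_{t_0}(\bar x)\|/\nu$. It then plays $M$ points of the ball of radius $\varrho$ around $\bar x$ that form a $\varrho/(2\kappa^2)$-net of that ball. Such a net exists by the volume bound. The net point with the smallest observed gradient norm becomes the next anchor.

Let $r=\|\bar x-x_{t_0}^*\|$, so that $r\le\varrho\le\kappa r$. Let $\Delta$ be the path-length from $t_0$ to the start of the next epoch, or to $T$ for the last epoch. Some net point is within $r/(2\kappa)$ of $x_{t_0}^*$, and its observed gradient has norm at most $L(r/(2\kappa)+\Delta)$. The selected point is therefore within $r/2+\kappa\Delta$ of the minimizer of its own round. So the next epoch starts at distance at most $r/2+(\kappa+1)\Delta$.

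Summing over epochs, Cauchy–Schwarz and Lemma 8 give
$$\sum\Delta^2\le(M+1)\mathcal S_T^*,\qquad\sum r^2\le4\Big(\|x_1^*\|^2+(\kappa+1)^2\sum\Delta^2\Big).$$
Each round of an epoch costs at most $\frac L2((\kappa+1)r+\Delta)^2$. Hence
$$R_T^*\le5(\kappa+1)^4(M+1)^2\,L\,(\mathcal S_T^*+\|x_1^*\|^2).$$
For $\kappa\ge2$, the leading factor is at most $\kappa^{11+10d}\le\kappa^{21d}$. ∎

### 4.6 Proof of Theorem 5

Let $f$ be self-concordant with minimizer $x^*$. Let $\lambda(x)$ be its Newton decrement, and let $r(x)$ be the distance to $x^*$ in the norm given by $\nabla^2f(x^*)$. We use three facts (Nemirovski, 2004; Zhang et al., 2017, analysis of OMNU).

- If $r(x)\le1/6$, then $x$ is in the domain, $f(x)-f(x^*)\le r(x)^2$, and $\lambda(x)\le r(x)/(1-2r(x))$.
- A damped Newton step satisfies $\lambda(x^+)\le2\lambda(x)^2$.
- If $\lambda(x)<1$, then $r(x)\le\lambda(x)/(1-\lambda(x))$.

For $t\ge2$, let $r_t=\|x_t-x_t^*\|_t$ and $\delta_t=\|x_t^*-x_{t-1}^*\|_t$. Set $r_1=2\delta$. We prove by induction that $r_t\le r_{t-1}/2+\delta_t\le2\delta$.

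For $t=2$ this follows from the accuracy of the first round. Suppose $r_t\le2\delta\le1/6$. The decrement at $x_t$ is at most $3r_t/2$, so after $K$ steps it is at most $\frac12(3r_t)^{2^K}\le\frac14$. Hence
$$\|x_{t+1}-x_t^*\|_{t+1}\le\sqrt\mu\cdot\tfrac23(3r_t)^{2^K}\le2\sqrt\mu\,(6\delta)^{2^K-1}r_t\le r_t/2,$$
which completes the induction.

Summing the recursion gives $\sum_{t\ge2}r_t\le2\delta+2\mathcal P_T^*$. Summing $r_t^2\le r_{t-1}^2/2+2\delta_t^2$ gives $\sum_{t\ge2}r_t^2\le4\delta^2+4\mathcal S_T^*$. Round $t\ge2$ costs at most $r_t^2\le r_t/6$, and the theorem follows. ∎

### 4.7 Proof of Theorem 6

We hide one point $x^*$ in nested intervals. Each query uncovers one level of the nesting, while the curvature grows faster than the intervals shrink.

**Scales.** Let $\Theta(x)=x\chi(x)$, with $\chi$ as in Section 4.3. Put
$$B=\max\{1,\sup|\Theta''|,\sup|\Theta'''|\},\qquad A_0=640B,\qquad C'=320A_0,\qquad s=\delta/C'.$$
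For $j\ge0$, let $h_j=(4^{1-K}s^{1-2^K})^{2j}$. The hypothesis gives $h_{j+1}\le\mu h_j$. For the level $m=jK+i$, where $1\le i\le K$, define
$$M_m=2^{j+i+3},\qquad\varrho_m=A_02^{j+i}s^{2^{i-1}},\qquad w_m=\varrho_m/\sqrt{h_j},\qquad e_m=5M_mw_m .$$
Direct substitution, for $i<K$ and for $i=K$, gives
$$e_{m+1}=\frac{160A_04^{j+i}s^{2^i}}{\sqrt{h_j}}=\frac{\varrho_mw_m}{4B}.\tag{19}$$
For fixed $j$, the number $\varrho_m$ decreases in $i$, and $\varrho_{jK+1}=2^j\delta/160$. Let $J=T-2$ and $m_*=JK+1$. Then $\varrho_{m_*}\ge1$, and $\varrho_m<1$ for $m<m_*$. In particular, $e_{m+1}\le w_m/4$ for $m<m_*$.

Let $c_0=0$ and $c_m=c_{m-1}+5w_mZ_m$, where the $Z_m$ are independent and uniform on $[M_m]$. Set $x^*=c_{m_*}$ and $I_m=[c_m-2w_m,c_m+2w_m]$. Then $|x^*|\le2e_1=\delta$. For $1\le m<m_*$, the point $x^*$ and the whole interval $I_{m+1}$ lie within $2e_{m+1}\le w_m/2$ of $c_m$. Given $c_{m-1}$, the $M_m$ possible intervals $I_m$ are disjoint.

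**Functions.** For $0\le j<J$, define
$$f_{j+2}(x)=h_j\Big[\frac{(x-c_{jK+1})^2}2-\sum_{m=jK+1}^{jK+K}\Delta_mw_m\,\Theta\Big(\frac{x-c_m}{w_m}\Big)\Big].$$
Here $\Delta_m=c_{m+1}-c_m$, except that $\Delta_{jK+K}=x^*-c_{jK+K}$. In both cases $|\Delta_m|\le2e_{m+1}$.

The second and third derivatives of the $m$-th summand vanish unless $w_m<|x-c_m|<2w_m$, and these sets are disjoint. So (19) gives
$$f_{j+2}''\ge h_j/2,\qquad|f_{j+2}'''|\le h_j^{3/2}/2\le2(f_{j+2}'')^{3/2}.$$
Near $x^*$, each $\Theta'$ equals $1$ and the sum telescopes, so $f_{j+2}'(x)=h_j(x-x^*)$. Thus $f_{j+2}$ is self-concordant, is minimized at $x^*$, and has second derivative $h_j$ there.

For the last function, fix $\epsilon\in(0,1)$ with $1/(8\epsilon^2)\ge\Lambda$. Take a positive, $1$-Lipschitz, $C^\infty$ function $\vartheta$ with $\vartheta(0)=1$ and $\vartheta=\epsilon$ outside $(-\frac32,\frac32)$. Define $f_T$ by
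$$f_T(x^*)=f_T'(x^*)=0,\qquad f_T''(x)=h_J\,\vartheta\big(\sqrt{h_J}\,(x-x^*)\big)^{-2}.$$
It is self-concordant because $|\vartheta'|\le1$. Outside $I_{m_*}$ we have $\sqrt{h_J}\,|x-x^*|>2$, and hence $f_T(x)\ge1/(8\epsilon^2)\ge\Lambda$.

Together with $f_1(x)=x^2/2$, these functions satisfy Assumption 2. Since $h_0=1$, we have $\mathcal P_T^*\le\delta$ and $\mathcal S_T^*\le\delta^2$.

**Information.** Assign level $m=jK+i$ to the $i$-th query of round $j+2$, for $j<J$, and assign level $m_*$ to $x_T$. Consider the ideal run in which the query of level $m$ is answered after deleting all summands of level at least $m$. This answer depends only on $c_1,\dots,c_m$. It is the true answer whenever the query lies outside $I_m$.

In the ideal run, the point of level $m$ is determined by $c_1,\dots,c_{m-1}$ and the learner's random seed. It therefore lies in $I_m$ with probability at most $1/M_m$. Since
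$$\sum_m\frac1{M_m}\le\sum_{j\ge0}\sum_{i\ge1}2^{-j-i-3}=\frac14,$$
with probability at least $3/4$ the two runs coincide and $x_T\notin I_{m_*}$. On this event $R_T^*\ge\Lambda$. Averaging over the $Z_m$ yields a fixed sequence of functions. ∎

## 5 Conclusion and Future Work

We have determined how far the number of queries in the guarantees of Zhang et al. (2017) can be reduced for two classes of non-degenerate functions. For semi-strongly convex PL functions with negative curvature at least $C\beta$, the threshold is $\Theta(\frac{\sqrt{L\ell}}\nu\log\frac\ell\beta)$. For self-concordant functions, it is $\log_2\log_2\mu\pm O(1)$. In both cases, falling below the threshold rules out every dimension-free path-length bound.

Three questions remain. We have not settled the range $\beta\le\ell<C\beta$, in which one query ceases to be enough. Our lower bound for randomized learners is exponential in $d/\kappa^3$, and we do not know whether they can beat the deterministic coefficient $\kappa^{\Theta(d)}$. Finally, our protocol allows queries only to the current function. A learner that may keep querying past functions escapes Theorem 2, and its optimal regret under Assumption 1 remains to be determined.
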